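# One Third Is the Critical Tail Exponent of Integrable Triggering Thresholds for Convergence of Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies analytic neural networks with logistic activation in which each neuron refreshes its synaptic feedback when its own measurement error reaches a prescribed threshold. The thresholds are continuous, positive and integrable in time, and need not be monotone. Suppose that their integrals over $[t,\infty)$ are $O(t^{-a})$. We prove that this guarantees convergence of all trajectories of all such networks if and only if $a\ge1/3$. For a network with Łojasiewicz exponent $v\in[2/3,1)$, any $a>1-2/(3v)$ already gives finite trajectory length. For every $a<1/3$, we construct a six-neuron network, thresholds and an initial value whose Zeno-free trajectory accumulates on an arc of equilibria. The same critical exponent holds for bounded trajectories of analytic gradient flows with additive errors, and of the gradient method with a sufficiently small constant step. In particular, summable errors can destroy Łojasiewicz's convergence theorem, even for polynomials. The main tool is a cubic energy inequality: between two nearly critical points, errors of total size $\varepsilon$ raise the energy by at most $O(\varepsilon^3)$.

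**Index Terms.** Analytic neural network, complete stability, distributed event-triggered rule, Łojasiewicz inequality, summable errors.

## I. Introduction

The object of this paper is the neural network

$$
\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x). \tag{1}
$$

Here $x\in\mathbb R^n$, the matrices $D=\mathrm{diag}\{d_i\}$ and $\Lambda=\mathrm{diag}\{\lambda_i\}$ have positive diagonals, and $\theta$ is constant. The cost $f:\mathbb R^n\to\mathbb R$ is real analytic, and $g(s)=1/(1+e^{-s})$ acts componentwise.

A quadratic cost gives the symmetric Hopfield network [1], and a multilinear cost gives the optimisation networks of [2]. For a general analytic cost the equilibria can form a continuum, so a trajectory might approach them without having a limit. Forti and Tesi [3] ruled this out by deriving finite trajectory length from the Łojasiewicz inequality [4]. See [5] for an account of the method.

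Model (1) needs continuous synaptic feedback. Following the event-triggered approach to control [6], Lu, Zheng, Yi and Chen [7], [8] let each neuron hold its feedback until a measurement error reaches a threshold. Their threshold is proportional to the speed of the whole network. This keeps the energy decreasing, but it uses global information, and their exclusion of Zeno behavior omits a null set of initial values. Thresholds prescribed as functions of time [9] avoid both drawbacks. However, they let the energy increase. One then needs to know how much error the finite-length method can tolerate.

In convex optimisation the classical answer is that summable errors are harmless [10]. For analytic functions the known results ask for more. They allow relative errors [11], or summable errors provided that the energy still decreases at every step [12]. Input-to-state estimates such as [13] address the size of the residual under persistent errors, not the existence of a limit within a continuum of equilibria.

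The closest results are those of Huang and Takáč [14] and Chill and Jendoubi [15]. They give convergence of bounded solutions of $\dot\xi=-\nabla V(\xi)+r(t)$ when

$$
\int_t^\infty\|r(s)\|^2\,ds=O(t^{-1-\delta})\quad\text{for some }\delta>0. \tag{2}
$$

For errors that are constant on unit intervals, the bound $\int_t^\infty\|r\|=O(t^{-a})$ implies (2) only if $a>1/2$. To our knowledge, it has not been decided whether integrability alone is enough.

We show that integrability is not enough, and that the critical exponent is $1/3$.

- Theorem 1 proves finite length under a condition strictly weaker than (2). The condition holds for every analytic network when the thresholds have tail integral $O(t^{-1/3})$.
- Theorem 3 gives a nonconvergent trajectory for each $a<1/3$, with specially chosen nonmonotone thresholds. No external disturbance is used: all errors come from holding the feedback.
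- Theorem 4 transfers both conclusions to bounded trajectories of gradient flows and of the small-step gradient method. There the counterexample is a polynomial in four variables.

Two ingredients have precedents elsewhere. Comparison with a quadratic model on a ball of radius about $\|\nabla V\|^{1/2}$ is familiar in the complexity theory of nonconvex optimisation [16], [17]. Cubics with two tangent polar branches, on which the function takes different values, were used by Henry and Parusiński [18] to exhibit bi-Lipschitz moduli. Our counterexamples use that geometry dynamically.

Section II sets up the model. Section III treats convergence, Zeno behavior and sharpness for the triggering rule. Section IV covers gradient flows and discrete time, Section V gives two examples, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the norm it induces, and $|J|$ is the length of an interval $J$. The letter $C$ denotes positive constants. We write $A\asymp B$ if $A/B$ lies between two positive constants.

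## II. Preliminaries and Problem Formulation

Neuron $i$ has triggering times $0=t^i_0<t^i_1<\cdots$. On $[t^i_k,t^i_{k+1})$ it obeys

$$
\dot x_i(t)=F_i(t):=-d_ix_i(t)-\big[\nabla f(y(t^i_k))\big]_i+\theta_i,\qquad y_i=g(\lambda_ix_i), \tag{3}
$$

and its measurement error is

$$
e_i(t)=\big[\nabla f(y(t))\big]_i-\big[\nabla f(y(t^i_k))\big]_i .
$$

Let $\mathcal S$ be the set of equilibria of (1). It is compact because $\nabla f$ is bounded on $[0,1]^n$.

**Definition 1.** System (3) is *convergent* if each trajectory tends to a point of $\mathcal S$. The *length* of a trajectory is $\int_0^\infty\|\dot x\|\,dt$.

**Lemma 1.** Let $x(0)$ range over a bounded set. Then $x$ and $\dot x$ are bounded, and $|\dot e_i|\le\mathcal M$ between the events of neuron $i$. These bounds do not depend on the triggering times.

*Proof.* Let $B$ bound all $|\theta_i-[\nabla f]_i|$ on $[0,1]^n$. By (3), $|x_i(t)|\le\max\{|x_i(0)|,B/d_i\}$. Hence $\dot x$ and $\dot e_i=[\nabla^2f(y)\dot y]_i$ are bounded. ∎

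We use the energy of [3], [7]:

$$
L(x)=f(y)-\theta^\top y+\sum_{i=1}^n\frac{d_i}{\lambda_i}H(y_i),\qquad H(s)=s\ln s+(1-s)\ln(1-s).
$$

A change of coordinates turns (3) into a Euclidean gradient flow with an additive error.

**Lemma 2.** Put $\xi_i=\lambda_i^{-1/2}\arcsin(2y_i-1)$ and $b_i=\sqrt{\lambda_iy_i(1-y_i)}$. The map $x\mapsto\xi$ is an analytic diffeomorphism onto an open box. The function $V(\xi)=L(x)$ is analytic, its critical points correspond to $\mathcal S$, and along (3)

$$
\dot\xi_i=b_iF_i,\qquad \dot\xi_i+\partial_iV(\xi)=b_ie_i . \tag{4}
$$

*Proof.* Differentiation gives $d\xi_i/dx_i=b_i>0$ and

$$
\partial L/\partial x_i=b_i^2\big(d_ix_i+[\nabla f(y)]_i-\theta_i\big)=-b_i^2(F_i-e_i).
$$

Dividing by $b_i$ gives $\partial_iV=-b_i(F_i-e_i)$, and (4) follows. ∎

**Lemma 3** (Łojasiewicz [4])**.** Let $V$ be analytic near a compact set $\mathcal D$. There is $v\in[2/3,1)$ such that each critical point $\xi^*\in\mathcal D$ has a neighborhood on which

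$$
|V(\xi)-V(\xi^*)|^v\le C\|\nabla V(\xi)\| .
$$

One exponent serves all critical points by compactness. We may require $v\ge2/3$ because increasing $v$ weakens the inequality. Any such $v$ is called a *Łojasiewicz exponent*. For a network, we take $\mathcal D$ to be the image of $\mathcal S$.

## III. Distributed Event-Triggered Design

Let $\Psi_i:[0,\infty)\to(0,\infty)$ be continuous, and let $\gamma\ge0$. We consider the rule

$$
t^i_{k+1}=\inf\big\{t>t^i_k:\ |e_i(t)|\ge\gamma|F_i(t)|+\Psi_i(t)\big\}. \tag{5}
$$

It involves only the state of neuron $i$ and the outputs on which $[\nabla f]_i$ depends. The choice $\gamma=0$ gives a purely time-dependent threshold.

### A. Convergence Under the Event-Triggered Rule

**Theorem 1.** Let $v\in[2/3,1)$ be a Łojasiewicz exponent of the network, and let $0\le\gamma\le2^{-12}n^{-2}$. Suppose that $\psi=\sum_i\Psi_i$ is integrable and that, for some $\delta>0$,

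$$
\int_t^\infty\min\big\{\psi(s)^2,\ t^{-2/(3v)}\psi(s)\big\}\,ds=O(t^{-1-\delta}). \tag{6}
$$

Then every trajectory of (3) under rule (5) has finite length, and the system is convergent.

In particular, this holds if

$$
\int_t^\infty\psi(s)\,ds=O(t^{-a}) \tag{7}
$$

with $a>1-\frac{2}{3v}$. The value $a=1/3$ is therefore sufficient for every network.

We divide the proof into five propositions. The first shows that, for a quadratic energy, the energy gained from an error is controlled by the gradients at the two *endpoints*, however large the gradient becomes in between.

**Proposition 1.** Let $Q$ be a polynomial of degree at most two on $\mathbb R^n$, and let $\xi$ be absolutely continuous on $[s,t]$. Put $p=\nabla Q(\xi)$ and $E=\int_s^t\|\dot\xi+p\|$. Then

$$
Q(\xi(t))-Q(\xi(s))\le\tfrac12\big(\|p(s)\|+\|p(t)\|\big)E-P \tag{8}
$$

for a number $P\ge0$ with the following property. For each interval $J\subset[s,t]$ of positive length with $\int_J\|p\|\ge2nE$,

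$$
P\ge\frac1{4n^2|J|}\Big(\int_J\|p\|\Big)^2. \tag{9}
$$

*Proof.* After an orthogonal change of coordinates, $Q=\sum_jQ_j(\xi_j)$ with $Q_j''=c_j$. Let $r=\dot\xi+p$. Then $\dot p_j=c_j(r_j-p_j)$, so almost everywhere

$$
\tfrac{d}{dt}|p_j|=c_j\big(r_j\,\mathrm{sgn}\,p_j-|p_j|\big).
$$

Put $\bar p_j=(|p_j(s)|+|p_j(t)|)/2$. If $c_j\ne0$, then

$$
Q_j(\xi_j(t))-Q_j(\xi_j(s))=\frac{p_j(t)^2-p_j(s)^2}{2c_j}=\bar p_j\int_s^t\big(r_j\,\mathrm{sgn}\,p_j-|p_j|\big).
$$

If $c_j=0$, then $p_j$ is constant and the outer expressions are again equal. Summing over $j$ and applying the Cauchy–Schwarz inequality gives (8), with $P=\sum_j\bar p_j\int_s^t|p_j|$.

Given $J$, choose $j$ with $\int_J|p_j|\ge\frac1n\int_J\|p\|$. If $c_j\ge0$, variation of constants gives

$$
|p_j(\tau)|\le|p_j(s)|+\int_s^\tau c_je^{-c_j(\tau-\tau')}|r_j(\tau')|\,d\tau' .
$$

Hence $\int_J|p_j|\le|J|\,|p_j(s)|+E$. If $c_j<0$, solving backward from $t$ gives the same bound with $p_j(t)$ in place of $p_j(s)$. In both cases

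$$
2\bar p_j|J|\ge\frac1n\int_J\|p\|-E\ge\frac1{2n}\int_J\|p\| .
$$

Together with $P\ge\bar p_j\int_J|p_j|$, this proves (9). ∎

In Propositions 2–5, $V$ is analytic near a compact convex set $\mathcal D\subset\mathbb R^n$ and has Łojasiewicz exponent $v$ there. The curve $\xi$ is locally absolutely continuous and lies in $\mathcal D$. Let $M\ge1$ be a Lipschitz constant of $\nabla^2V$ on $\mathcal D$, and put

$$
G(t)=\nabla V(\xi(t)),\qquad \beta=2^{-10}n^{-2},\qquad K=13M\beta^{-3}.
$$

**Proposition 2.** Suppose that $\|\dot\xi+G\|\le\beta\|G\|+\chi$ almost everywhere on $[s,t]$, where $\chi\ge0$ is integrable. Put $\varepsilon=\int_s^t\chi$. If $\|G\|\ge K\varepsilon^2$ throughout $[s,t]$, then

$$
V(\xi(t))-V(\xi(s))\le8\varepsilon\big(\|G(s)\|+\|G(t)\|\big).
$$

*Proof.* If $\varepsilon=0$, then $V(\xi)$ is nonincreasing. Otherwise put $R=\varepsilon/\beta$, so that $\beta\|G\|\ge13MR^2$. Write $\ell(I)=\int_I\|G\|$.

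Let $m=\lfloor\ell([s,t])/R\rfloor$. If $m\ge1$, divide $[s,t]$ into consecutive closed intervals $I_1,\dots,I_m$ with $R\le\ell(I_k)\le2R$, and let $\tau_k$ minimise $\|G\|$ on $I_k$. In all cases set

$$
\tau_0=s,\qquad\tau_{m+1}=t,\qquad\mu_k=\|G(\tau_k)\|,\qquad S_k=[\tau_k,\tau_{k+1}].
$$

Then $\ell(S_k)\le4R$, so the curve has length at most $4(1+\beta)R+\varepsilon\le5R$ on $S_k$.

Let $Q$ be the second-order Taylor polynomial of $V$ at $\xi(\tau_k)$, and let $p=\nabla Q(\xi)$. On $S_k$,

$$
\|p-G\|\le\tfrac{25}2MR^2\le\beta\|G\|,\qquad |V-Q|\le\tfrac{125}6MR^3\le2\varepsilon\mu_k .
$$

Thus $\int_{S_k}\|\dot\xi+p\|\le2\beta\ell(S_k)+\varepsilon\le9\varepsilon$. Proposition 1 yields

$$
V(\xi(\tau_{k+1}))-V(\xi(\tau_k))\le8\varepsilon(\mu_k+\mu_{k+1})-P_k,\qquad0\le k\le m, \tag{10}
$$

where $P_k\ge0$ has property (9) on $S_k$.

For $1\le k\le m$, the point $\tau_k$ cuts $I_k$ into two parts. One of them, $J$, has $\ell(J)\ge R/2$, and it lies in $S_{k-1}$ or in $S_k$. For the quadratic model of that segment,

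$$
\int_J\|p\|\ge\frac R4\ge18n\varepsilon,\qquad\frac1{|J|}\int_J\|p\|\ge\frac{\mu_k}2 .
$$

By (9), $P_{k-1}+P_k\ge R\mu_k/(32n^2)=32\varepsilon\mu_k$. Hence

$$
\sum_{k=0}^mP_k\ge16\varepsilon\sum_{k=1}^m\mu_k .
$$

When (10) is summed over $k$, this absorbs all interior terms and leaves $8\varepsilon(\mu_0+\mu_{m+1})$. ∎

From now on we assume that, almost everywhere on $[0,\infty)$,

$$
\|\dot\xi+G\|\le\tfrac\beta2\|G\|+\psi,\qquad 0\le\psi\in L^1(0,\infty). \tag{11}
$$

The next statement is the cubic energy inequality. Its integral hypothesis holds in particular when $\int_s^t\psi\le\varepsilon$.

**Proposition 3.** Let $\varepsilon>0$. Suppose that $\|G(s)\|\le\varepsilon^2$, $\|G(t)\|\le\varepsilon^2$ and $\int_s^t\min\{\psi^2,\varepsilon^2\psi\}\le\varepsilon^3$. Then

$$
V(\xi(t))-V(\xi(s))+\frac12\int_{[s,t]\cap\{\|G\|\le\varepsilon^2\}}\|G\|^2\le16K\varepsilon^3 . \tag{12}
$$

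*Proof.* Put $\chi=\min\{\psi,\psi^2/\varepsilon^2\}$. Then $\int_s^t\chi\le\varepsilon$ and $\psi\le\varepsilon^2+\chi$. Let $\mathcal A$ be the set of times in $[s,t]$ at which $\|G\|\le K\varepsilon^2$.

On $\mathcal A$ we have $\|G\|\psi\le\frac14\|G\|^2+K\varepsilon^2\chi$. This follows from Young's inequality where $\psi\le\varepsilon^2$, and from $\chi=\psi$ elsewhere. Therefore, almost everywhere on $\mathcal A$,

$$
\tfrac d{dt}V(\xi)\le-\tfrac12\|G\|^2+K\varepsilon^2\chi .
$$

The set $[s,t]\setminus\mathcal A$ is a countable union of disjoint open intervals $I$, with $\|G\|=K\varepsilon^2$ at both ends of each. On $I$ we have $\varepsilon^2\le\frac\beta2\|G\|$. Hence $\|\dot\xi+G\|\le\beta\|G\|+\chi$ there, and also $\|G\|\ge K(\int_I\chi)^2$. By Proposition 2,

$$
\int_I\tfrac d{dt}V(\xi)\le16K\varepsilon^2\int_I\chi .
$$

Since $V(\xi)$ is absolutely continuous, adding these estimates gives (12). ∎

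**Proposition 4.** We have $\int_0^\infty\|G\|^2<\infty$ and $G(t)\to0$. Moreover, there are $V_\infty$ and $T_0$ such that

$$
|V(\xi(t))-V_\infty|\le C\|G(t)\|^{1/v},\qquad t\ge T_0 . \tag{13}
$$

*Proof.* By (11), $\frac d{dt}V(\xi)\le-\frac12\|G\|^2+C\psi$. Since $V$ is bounded on $\mathcal D$, the function $V(\xi(t))$ has a limit $V_\infty$, and $\|G\|^2$ is integrable. The bound $\|\dot\xi\|\le C+\psi$ makes $G$ uniformly continuous, so $G\to0$.

All limit points of $\xi$ are therefore critical points with value $V_\infty$. Covering the compact limit set by finitely many neighborhoods from Lemma 3 gives (13). ∎

**Proposition 5.** If (6) and (11) hold, then $\int_0^\infty\|\dot\xi\|\,dt<\infty$.

*Proof.* We estimate the length separately for each dyadic size $\mu$ of the gradient. Fix $\kappa$ with $1/(1+\delta)<\kappa<1$. For small $\mu>0$, put

$$
\varepsilon=\mu^{1/(3v)},\qquad T=\mu^{-\kappa}\ge T_0 .
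$$

Since $v\ge2/3$ and $\kappa<1$, we have $\mu\le\varepsilon^2\le T^{-2/(3v)}$. By (6),

$$
Z:=\int_T^\infty\min\{\psi^2,\varepsilon^2\psi\}=O\big(\mu^{\kappa(1+\delta)}\big).
$$

Divide $[T,\infty)$ into at most $1+Z/\varepsilon^3$ intervals, each contributing at most $\varepsilon^3$ to $Z$. Take two times $s<t$ in one such interval at which $\|G\|\le\mu$. By (13),

$$
|V(\xi(t))-V(\xi(s))|\le C\mu^{1/v}=C\varepsilon^3 .
$$

Proposition 3 then bounds the integral of $\|G\|^2$ over $[s,t]\cap\{\|G\|\le\mu\}$ by $C\varepsilon^3$. Take the supremum over $s,t$ and sum over the intervals to obtain

$$
\int_{[T,\infty)\cap\{\|G\|\le\mu\}}\|G\|^2\le C(\varepsilon^3+Z).
$$

Consequently,

$$
\int_{\{\mu/2<\|G\|\le\mu\}}\|G\|\le\mu T+\frac{2C}\mu(\varepsilon^3+Z)=O\big(\mu^{1-\kappa}+\mu^{1/v-1}+\mu^{\kappa(1+\delta)-1}\big).
$$

All three exponents are positive, so these bounds are summable over $\mu=2^{-j}$, $j\ge j_0$. The times with $\|G\|>2^{-j_0}$ contribute at most $2^{j_0}\int_0^\infty\|G\|^2$. Thus $\|G\|$ is integrable, and by (11) so is $\|\dot\xi\|$. ∎

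*Proof of Theorem 1.* By Theorem 2 below, whose proof is independent, the trajectory exists for all $t\ge0$. By Lemmas 1 and 2, $\xi(t)$ stays in a compact box $\mathcal D$ on which $V$ is analytic.

Rule (5) and identity (4) give $|\dot\xi_i+G_i|\le\gamma|\dot\xi_i|+b_i\Psi_i$. Since $\gamma\le\beta/4$ and $b_i\le\sqrt{\lambda_i}/2$, it follows that

$$
|\dot\xi_i+G_i|\le\tfrac\beta2|G_i|+\sqrt{\lambda_i}\,\Psi_i .
$$

So (11) holds with a constant multiple of $\sum_i\Psi_i$, which still satisfies (6). By Propositions 4 and 5, $\xi$ has finite length and tends to a critical point. The map $\xi\mapsto x$ is Lipschitz on $\mathcal D$, so $x$ has finite length and tends to a point of $\mathcal S$.

Finally, under (7) the left side of (6) is $O(t^{-a-2/(3v)})$. This gives (6) when $a>1-2/(3v)$, and $1-2/(3v)<1/3$ because $v<1$. ∎

**Remark 1.** Keeping only the first term of the minimum in (6) gives condition (2). Keeping only the second gives (7). In effect, (6) charges a large error in proportion to its size, not its square.

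### B. Exclusion of Zeno Behavior

**Theorem 2.** For every initial value and every $\gamma\ge0$, rule (5) produces finitely many events in each bounded time interval.

*Proof.* The error $e_i$ is zero just after an event of neuron $i$. By Lemma 1,

$$
t^i_{k+1}-t^i_k\ge\Psi_i(t^i_{k+1})/\mathcal M
$$

whenever $t^i_{k+1}$ is finite. Each $\Psi_i$ has a positive minimum on every compact interval. ∎

No common lower bound for the inter-event times on all of $[0,\infty)$ is claimed.

### C. Failure of Convergence Below One Third

**Theorem 3.** Let $0<a<1/3$, $n=6$, $D=\Lambda=I$, $\theta=0$ and $\gamma=0$. There are a cost $f$ analytic on $\mathbb R^6$, continuous positive thresholds satisfying (7), and an initial value such that the limit set of the trajectory of (3), (5) contains a nontrivial arc of equilibria.

The mechanism is visible in the function $u^3/3-uz^{2N}$. For $z>0$ it has a valley $u=z^N$, along which descent increases $z$, and a ridge $u=-z^N$, along which descent decreases $z$. An error of size only $2z^N$ therefore reverses the motion of $z$. Repeated reversals keep $z$ at a fixed small scale while a second variable $w$ travels a distance of order one.

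Fix an integer $N\ge4$. The *scales* are $\zeta=2^{-m}$ for $m\ge m_0$, where $m_0$ is a large even integer. Implied constants may depend on $N$, but not on $m$ or $m_0$. We first isolate the bookkeeping, which is used again in Section IV.

**Proposition 6.** Consider a controlled process with real variables $z,w$, signs $\sigma_1,\sigma_2\in\{-1,1\}$, and a nonnegative running cost. Suppose that, whenever $\zeta/2\le z\le5\zeta$ and $1/8\le w\le3/4$, the following operations are available and can be concatenated.

- **(P1)** A *cruise step* has a fixed duration and costs $O(\zeta^{4N-3})$. Its increments satisfy $\sigma_1\Delta z\asymp\zeta^{3N-1}$ and $\sigma_2\Delta w\asymp\zeta^{3N}$.
- **(P2)** A *switch* resets the signs arbitrarily, and may follow a cruise step of scale $\zeta$ or $2\zeta$. It lasts $O(\ln(1/\zeta))$, costs $O(\zeta^{N-1})$, and changes $z$ and $w$ by $O(\zeta^3)$.

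Start from $z=2^{1-m_0}$, $w=1/4$ and $(\sigma_1,\sigma_2)=(-1,1)$. Then the process can be run for all time so that $z\to0$, $\liminf w\le1/4$, $\limsup w\ge1/2$, and the cost after time $t$ is $O(t^{-(N-3)/(3N)})$.

*Proof.* Stage $m$ uses the scale $\zeta=2^{-m}$ and the sign $\sigma_2=(-1)^m$. It begins with $\sigma_1=-1$; each stage after the first sets these signs by a switch. The stage then consists of cruise steps, and after each of them we proceed as follows.

1. End the stage if $m$ is even and $w\ge1/2$, or if $m$ is odd and $w\le1/4$.
2. Otherwise, reverse $\sigma_1$ by a switch if $\sigma_1=1$ and $z\ge2\zeta$, or if $\sigma_1=-1$ and $z\le\zeta$.

By induction, the stage starts with $2\zeta-O(\zeta^3)\le z\le4\zeta+O(\zeta^3)$, and $z$ stays in $[\zeta/2,5\zeta]$. A run of cruise steps that ends in a reversal moves $z$ by between $\zeta/2$ and $5\zeta$. Such a run has $\asymp\zeta^{2-3N}$ steps and advances $\sigma_2w$ by $\asymp\zeta^2$.

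This advance dominates the effect of a switch. Hence $w$ stays within $O(\zeta^3)$ of $[1/4,1/2]$, and the stage ends after $O(\zeta^{-2})$ switches and $O(\zeta^{-3N})$ cruise steps. It cannot end during its first run, which moves $w$ by only $O(\zeta^2)$. So it ends with $z$ within $O(\zeta^3)$ of $[\zeta,2\zeta]$, which completes the induction.

Stage $m$ thus lasts $O(\zeta^{-3N})$ and costs

$$
O\big(\zeta^{-3N}\zeta^{4N-3}+\zeta^{-2}\zeta^{N-1}\big)=O(\zeta^{N-3}).
$$

Every stage contains a cruise step, so the stages fill $[0,\infty)$. If $t$ lies in stage $m$, summing geometric series gives $t=O(\zeta^{-3N})$ and a remaining cost of $O(\zeta^{N-3})$. The stated bound follows. ∎

We now define the network. In the coordinates of Lemma 2, $Y_i:=2y_i-1=\sin\xi_i$. For $j=1,2$ put

$$
q_j=\xi_{2j-1}-\xi_{2j},\qquad u_j=\xi_{2j-1}+\xi_{2j}.
$$

The last two neurons carry the variables

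$$
z=\sin^2\xi_5+\sin^2\xi_6-\tfrac14,\qquad w=\frac{\tan\xi_5}{\tan\xi_6},
$$

where $w$ is used only for $\xi_5,\xi_6>0$. With $\phi_1=z^N$ and $\phi_2=z^N\sin\xi_5$, let

$$
V_0=\sum_{j=1}^2\Big(q_j^2+\tfrac13u_j^3-u_j\phi_j^2\Big).
$$

The function $f_0(Y)=V_0(\arcsin Y)-\sum_iH((1+Y_i)/2)$ is analytic on $(-1,1)^6$. To obtain a cost defined everywhere, set

$$
f(y)=f_0(\Pi(Y)),\qquad\Pi(Y)=\frac{Y}{1+(4\|Y\|^2-1)^{6N}} .
$$

Since $\|\Pi(Y)\|<1$ for all $Y$, the cost $f$ is analytic on $\mathbb R^6$. Its energy is $V=V_0+f_0(\Pi(Y))-f_0(Y)$. The map $\Pi(Y)-Y$ vanishes to order $6N$ on the sphere $4\|Y\|^2=1$. Therefore

$$
\nabla V=\nabla V_0+O(\zeta^{6N-1})\quad\text{when }z,\xi_1,\dots,\xi_4=O(\zeta). \tag{14}
$$

We choose the triggering times first and the thresholds afterwards. Time is divided into phases. A neuron is triggered at the start of each of its phases and is then either *held* or *free*.

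A held neuron is not triggered again during the phase. If the phase starts at time $s$, then $F_i(t)=F_i(s)e^{-(t-s)}$, and (4) gives

$$
\dot\xi_i(t)=-\partial_iV(\xi(s))\,e^{-(t-s)}\,\frac{\cos\xi_i(t)}{\cos\xi_i(s)} . \tag{15}
$$

A free neuron is triggered with period $\zeta^{6N}$. By Lemma 1, (4) and (14),

$$
e_i=O(\zeta^{6N}),\qquad\dot\xi_i=-\partial_iV_0+O(\zeta^{6N-1}). \tag{16}
$$

Neurons 5 and 6 are always free. The next proposition shows that holding the other neurons lets us steer $u_1$ and $u_2$.

**Proposition 7.** Let $\zeta$ be small, $\zeta^{4N-3}\le\rho\le\zeta^{N-1}$, and $\sigma_1,\sigma_2\in\{-1,1\}$. Suppose that at some time $\xi_5,\xi_6>0$, $\zeta/4\le z\le6\zeta$, $1/16\le w\le1$, and

$$
\rho/4\le q_j\le4\rho,\qquad|u_j-\sigma_j\phi_j|\le\rho\qquad(j=1,2). \tag{17}
$$

Then there is a finite triggering pattern of duration $14\ln4$ during which

$$
|q_j|+|u_j-\sigma_j\phi_j|+\|e\|=O(\rho),\qquad|\dot\xi_5|+|\dot\xi_6|=O(\zeta^{3N-2}),
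$$

and at the end of which

$$
|q_j-\rho|\le\rho/4,\qquad|u_j-\sigma_j\phi_j|\le\rho/4 . \tag{18}
$$

The implied constants do not depend on $\rho$.

*Proof.* First consider a linear model of one pair, with energy $q^2$. Its two neurons have velocities $-2q$ and $2q$ when free. When held from time $0$, they have velocities $-2q(0)e^{-t}$ and $2q(0)e^{-t}$. We use two kinds of slot, each of duration $\ln4$.

*Slot A.* Hold both neurons for a time $h\in[\ln(4/3),\ln4]$, and leave both free for the rest of the slot. Then $u$ is unchanged, and $q$ is multiplied by

$$
(4e^{-h}-3)\,e^{-4(\ln4-h)} .
$$

This factor takes every value in $[-2,0]$. Four such slots therefore multiply $q$ by any chosen number in $[0,16]$. We call this a *rescaling*.

*Slot B.* Hold the first neuron and leave the second free. Then $q(t)=q(0)(3e^{-2t}-2e^{-t})$, and the slot acts by

$$
(q,u)\mapsto\big(-\tfrac5{16}q,\ u-\tfrac{27}{16}q\big).
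$$

Let $\Delta$ be the initial value of $\sigma_j\phi_j-u_j$, and put $\rho'=\rho+\frac{16}{27}\Delta$. By (17), $\frac{11}{27}\rho\le\rho'\le\frac{43}{27}\rho$. Rescale $q$ to $\rho$, apply slot B, rescale $q$ to $-\rho'$, apply slot B, and rescale $q$ to $\rho$. All three rescaling factors lie in $(0,16]$. These 14 slots end with $q=\rho$ and change $u$ by $\frac{27}{16}(\rho'-\rho)=\Delta$. Throughout, $q$ and the change in $u$ are $O(\rho)$.

Now apply these patterns to the two pairs of the true network. We argue up to the first time at which some $(q_j,u_j)$ deviates from its model by $\rho$, or $(\xi_5,\xi_6)$ has moved by $\zeta^2$. Until then $u_j=O(\zeta^N+\rho)$, and (16) gives

$$
|\dot\xi_5|+|\dot\xi_6|=O\big((\zeta^N+\rho)\zeta^{2N-1}\big)=O(\zeta^{3N-2}).
$$

Using $\rho\ge\zeta^{4N-3}$, we obtain

$$
|\dot\phi_j|=O\big((\zeta^N+\rho)\zeta^{3N-2}\big)=O(\zeta\rho).
$$

It follows that $u_j-\sigma_j\phi_j=O(\rho)$, and hence $u_j^2-\phi_j^2=O(\zeta\rho)$.

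The partial derivatives of $V_0$ in the $j$th pair are $\pm2q_j+u_j^2-\phi_j^2$, and the cosine ratio in (15) is $1+O(\zeta)$. By (14)–(16), each pair therefore obeys its linear model with an additive error $O(\zeta\rho)$. Gronwall's inequality, applied over at most 28 phases of bounded duration, bounds the deviation from the model by $O(\zeta\rho)$.

For small $\zeta$, neither stopping condition is reached, and (18) holds. The bound on $e$ follows from (4) for $i\le4$ and from (16) for $i=5,6$. ∎

*Proof of Theorem 3.* Choose $N$ with $(N-3)/(3N)\ge a$. Call the pattern of Proposition 7 a step of amplitude $\rho$, and take $\sum_i|e_i|$ as the running cost.

By (17) and (18), a step can be followed by another of any admissible amplitude in $[\rho/2,2\rho]$. Between two steps of amplitude $\zeta^{N-1}$ the signs can also be changed, because $\phi_j=O(\zeta^N)$.

A cruise step is a step of amplitude $\zeta^{4N-3}$. During it, $u_j=s_j\phi_j$ with $s_j=\sigma_j+O(\zeta)$, since $\phi_j\asymp\zeta^N$. By (16),

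$$
(\dot\xi_5,\dot\xi_6)=2Nz^{3N-1}(s_1+s_2\sin^3\xi_5)\nabla z+2s_2z^{3N}\sin^2\xi_5\,(\cos\xi_5,0)+O(\zeta^{6N-1}).
$$

The vectors

$$
\nabla z=(\sin2\xi_5,\ \sin2\xi_6),\qquad\nabla w=2w\Big(\frac1{\sin2\xi_5},\ -\frac1{\sin2\xi_6}\Big)
$$

are orthogonal. In the region considered, $\xi_5$ and $\xi_6$ are bounded away from $0$ and $\pi/2$, and $\sin^3\xi_5\le1/2$. Hence $\sigma_1\dot z\asymp\zeta^{3N-1}$ and $\sigma_2\dot w\asymp\zeta^{3N}$. This proves (P1).

For a switch, double the amplitude at each step until it equals $\zeta^{N-1}$. Change the signs, take one more step of that amplitude, and then halve the amplitude down to $\zeta^{4N-3}$. This takes $O(\ln(1/\zeta))$ steps, whose costs sum to $O(\zeta^{N-1})$. The variables $z$ and $w$ move by $O(\zeta^{3N-2}\ln(1/\zeta))=O(\zeta^3)$. The same procedure works from the starting amplitude $(2\zeta)^{4N-3}$. This proves (P2).

Take the initial data of Proposition 6, with $q_j=2^{-m_0(4N-3)}$ and $u_j=\sigma_j\phi_j$. We obtain locally finite triggering sequences with

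$$
\int_t^\infty\sum_i|e_i|=O(t^{-a}).
$$

Along the trajectory, $z$, $q_j$ and $u_j$ tend to zero, while $w$ crosses $[1/4,1/2]$ infinitely often. The limit set therefore contains the arc

$$
\{z=q_1=q_2=u_1=u_2=0,\ \ \xi_5,\xi_6>0,\ \ 1/4\le w\le1/2\},
$$

on which $\nabla V=0$.

It remains to generate these events by rule (5). Delete every event after time $0$ at which $e_i(t^i_k-)=0$; this changes neither $x$ nor $e$. On each remaining interval $[t^i_k,t^i_{k+1})$, put $\Psi_i=|e_i|+\omega_{ik}$, where $\omega_{ik}$ is continuous and positive and satisfies

$$
\omega_{ik}(t^i_k)=|e_i(t^i_k-)|\ \ (k\ge1),\qquad\omega_{ik}(t^i_{k+1}-)=0,\qquad\int e^t\omega_{ik}(t)\,dt\le2^{-k}.
$$

Then $\Psi_i$ is continuous and positive, and (7) holds. After $t^i_k$, the error first reaches $\Psi_i$ exactly at $t^i_{k+1}$. So (5) with $\gamma=0$ produces the trajectory just constructed. ∎

**Remark 2.** The thresholds in Theorem 3 are adapted to one initial value, and the limit arc consists of degenerate saddles. The theorem identifies the best guarantee valid for all networks and trajectories. It does not assert that nonconvergence is typical.

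## IV. Gradient Flows and Discrete-Time Iterations

The same exponent governs the perturbed gradient flow and the inexact gradient method,

$$
\dot\xi=-\nabla V(\xi)+r(t),\qquad\int_t^\infty\|r\|=O(t^{-a}), \tag{19}
$$

$$
\xi^{k+1}=\xi^k-h\nabla V(\xi^k)+r^k,\qquad\sum_{j\ge k}\|r^j\|=O(k^{-a}), \tag{20}
$$

where $r$ is integrable and $h>0$.

**Theorem 4.**

1. Let $V$ be analytic near a compact convex set $\mathcal D\subset\mathbb R^n$, with Łojasiewicz exponent $v\in[2/3,1)$. Let $a>1-2/(3v)$, for instance $a=1/3$. Then every solution of (19) in $\mathcal D$ has finite length and converges to a critical point. The same holds for (20) if $h\max_{\mathcal D}\|\nabla^2V\|\le2^{-12}n^{-2}$.
2. For each $a\in(0,1/3)$ there is a polynomial $V$ on $\mathbb R^4$ for which (19) has a bounded nonconvergent solution with a suitable error. The same holds for (20), for every $h>0$.

*Proof.* (1) For (19), apply Propositions 4 and 5 with $\psi=\|r\|$.

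For (20), interpolate linearly so that $\xi(kh)=\xi^k$. On $[kh,(k+1)h]$, the quantity $d=\|G(t)-\nabla V(\xi^k)\|$ satisfies

$$
d\le\tfrac\beta4\big(\|G(t)\|+d+\|r^k\|/h\big).
$$

Hence $d\le\frac\beta2(\|G(t)\|+\|r^k\|/h)$. So (11) holds with $\psi=2\|r^k\|/h$ on this interval, and the same two propositions apply.

(2) Choose $N$ with $(N-3)/(3N)\ge a$, and let

$$
V(u_1,u_2,z,w)=\tfrac13(u_1^3+u_2^3)-z^{2N}(u_1+w^2u_2).
$$

Use errors only in the $u$-components, chosen so that $u_1=s_1z^N$ and $u_2=s_2wz^N$ for controls $s_j\in[-1,1]$. The other two components then obey

$$
\dot z=2Nz^{3N-1}(s_1+s_2w^3),\qquad\dot w=2s_2w^2z^{3N}. \tag{21}
$$

While $s_j=\sigma_j$, we have $\partial V/\partial u_j=0$. The required error is then $(\dot u_1,\dot u_2)=O(\zeta^{4N-2})$, which gives (P1) with steps of unit duration. Changing the $s_j$ linearly over one time unit needs an error $O(\zeta^N)$, which gives (P2). Proposition 6 now supplies the solution.

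For (20), replace (21) by its Euler step and change the signs in a single iteration. The increments and errors have the same orders, with constants depending on $h$. ∎

## V. Examples

**Example 1.** Let $\Theta(s)=\max\{0,1-|s|\}$, and take

$$
\Psi_i(t)=(1+t)^{-2}+\sum_{m\ge1}m^{-4}\,\Theta(t-m^9).
$$

This threshold is relaxed during short, increasingly rare bursts. Its tails satisfy

$$
\int_t^\infty\Psi_i\asymp t^{-1/3},\qquad\int_t^\infty\Psi_i^2\asymp t^{-7/9}.
$$

Thus it violates (2). It also has no integrable nonincreasing majorant, since its peaks have height $t^{-4/9}$. Nevertheless, Theorem 1 shows that every analytic network is convergent under (5) with this threshold and $\gamma\le2^{-12}n^{-2}$.

**Example 2.** This example shows that, for finite length in (19), the condition $a>1-2/(3v)$ cannot be relaxed to equality when $v=1-1/(3N)$ with an integer $N\ge2$. Let

$$
V(u,z)=\tfrac13u^3-uz^{2N}.
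$$

The origin is the only critical point. Put $\varrho=|u|^{1/N}+|z|$. Weighted homogeneity gives $|V|\le C\varrho^{3N}$ and, away from the origin,

$$
\frac{|\partial_uV|}{\varrho^{2N}}+\frac{|\partial_zV|}{\varrho^{3N-1}}\asymp1 .
$$

Hence $\varrho^{3N-1}\le C\|\nabla V\|$ for $\varrho\le1$. So $v=1-1/(3N)$ is a Łojasiewicz exponent, and

$$
1-\frac2{3v}=\frac{N-1}{3N-1}.
$$

Let $u=s(t)z^N$ and $\dot z=2Ns\,z^{3N-1}$, so that the $z$-equation has no error. Take $s=\pm1$, except on unit intervals during which it changes sign linearly. At the scale $\zeta=2^{-m}$, let $z$ make $2^m$ round trips between $\zeta$ and $2\zeta$, and then descend to the next scale.

The error in the $u$-equation is $O(\zeta^{4N-2})$ while $s$ is constant, and $O(\zeta^N)$ during a reversal. A round trip lasts $O(\zeta^{2-3N})$ and so costs $O(\zeta^N)$. Each scale therefore takes time $O(\zeta^{1-3N})$, costs $O(\zeta^{N-1})$, and contributes length at least $2$. The curve has infinite length, although

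$$
\int_t^\infty\|r\|=O\big(t^{-(N-1)/(3N-1)}\big).
$$

The example also shows that the power $\varepsilon^3$ in (12) is optimal. A passage from the valley to the ridge costs $\varepsilon\asymp z^N$, has gradient $o(\varepsilon^2)$ at both ends, and raises $V$ by $\asymp z^{3N}$.

## VI. Conclusion

For analytic neural networks with prescribed integrable thresholds, a tail integral $O(t^{-a})$ guarantees convergence exactly when $a\ge1/3$. Sufficiency comes from combining a cubic energy inequality with the Łojasiewicz inequality. Necessity comes from a six-neuron network in which sampling errors alone move the state between a valley and a nearby ridge. The same exponent applies to bounded trajectories of analytic gradient flows and of the small-step gradient method, for which summable errors alone are therefore not enough.

Two questions remain open here. One is whether integrable errors can prevent convergence when all limit points are local minima. The other is whether a smaller exponent suffices for almost every initial value.
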